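# Local Updates of Impact-Based Fair-Ranking Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Marketplaces add and withdraw items continually. Impact-based fair ranking couples all items through a Nash social welfare objective, so one catalog change can alter the optimal policy everywhere. Recent work stores such policies compactly as item-indexed dual vectors, but assumes a fixed catalog. We show that the stored policy can be updated locally. For $m$ fixed users, position-based exposure on $K$ positions, and at most $N$ items, we maintain one number per item. Each insertion or deletion rewrites only $\mathrm{poly}(\log N,1/\varepsilon)$ of these numbers. With high probability, each update takes $mK\cdot\mathrm{poly}(1/\varepsilon)$ real-arithmetic operations up to logarithmic factors, and leaves every item within a factor $\exp(\pm\varepsilon)$ of its optimal smoothed impact. Reading $\Omega(m)$ scores is unavoidable. For every strictly concave power objective other than the Nash objective, one insertion can require sending $\Omega(N)$ bits to the server. We also study Nash welfare over arbitrary convex feasible sets. There, for $\varepsilon\ge N^{-1/4}$, tracking the optimal dual vector to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log^2N)$ amortized rewrites per update on the worst instances.

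## 1 Introduction

The catalog of a two-sided platform is never final. Sellers list products, stock runs out, and relevance estimates are revised. A fair-ranking layer has to follow these changes quickly. A newly listed item needs its share of attention at once, and its arrival changes the fair shares of its competitors.

Fair ranking was first formulated in terms of exposure [17]. Saito and Joachims [15] proposed maximizing the Nash social welfare (NSW) of item impacts. Online methods adapt to arriving users while the competing items stay fixed [20, 21]. Uehara et al. [19] studied deployment and replaced user-specific rankings with mixtures of item-indexed dual vectors. They name the fixed catalog and fixed relevance scores as limitations. For a single displayed position, one stored parameter per item is known to suffice for near-optimal allocation in a fixed market [1, 6].

Periodic retraining does not protect individual items. One insertion can halve the optimal impact of an incumbent, and this barely registers in an objective summed over the catalog. Retraining after every change avoids the problem, but it processes the whole relevance matrix and sends a whole new policy to every serving machine.

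Related dynamic problems have been solved in special cases. Dynamic fair division counts the agents whose shares change [10]. For constant-factor accuracy, Im et al. [11] obtain logarithmically many changes per agent when agents only arrive and arrivals never raise another agent's share. Dynamic algorithms for densest subgraphs and local density [5, 16] handle edge updates. In our terms, these are user updates with one position, binary relevance, and two items per user. Cheung et al. [4] track drifting market equilibria with dynamics that adjust all prices or bids in each round. To our knowledge, polylogarithmic rewriting with a guarantee for every item was not known even for one position, where the problem is a linear Fisher market [9] whose buyers arrive and depart.

In this paper, we show that a catalog change can be absorbed by a small part of the stored policy. We make four contributions.

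1. **Local updates with a guarantee for every item.** With fixed users and position-based exposure, we maintain a single-vector policy by rewriting $\mathcal O(\varepsilon^{-5}\log^5(N/\varepsilon))$ entries per update. The bound holds for each update separately. It does not depend on the number of users, the display length, or the range of the scores.
2. **Update time nearly linear in the number of users.** A randomized procedure finds these entries in $mK$ times a polynomial in $1/\varepsilon$ and logarithms, in the real-arithmetic model. It succeeds with high probability against adaptively chosen updates.
3. **A tight stability bound for Nash welfare.** Over any convex feasible set, the optimal dual vector can be tracked with $\mathcal O(\varepsilon^{-2}\log^2N)$ amortized rewrites. This is tight for $\varepsilon\ge N^{-1/4}$. The result allows both arrivals and departures and needs no monotonicity.
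4. **Lower bounds for every representation.** Even with one position, an update may need $\Omega(m)$ reads and a message of $\Omega(\varepsilon^{-1}\log N)$ bits, for $N^{-1/2}\le\varepsilon\le1/6$. Replacing the logarithm by any strictly concave power objective raises the message length to $\Omega(N)$.

## 2 Setup and Policy Representation

This section states the dynamic problem and the rule that turns a stored vector into rankings.

### 2.1 Impact-Based Fair Ranking with a Changing Catalog

There is a fixed set of $m$ users. The exposure weights satisfy $e(1)\ge\dots\ge e(K)>0$, and $e(k)=0$ for $k>K$. Item $i$ comes with scores $r(u,i)\ge0$. Given a catalog $A$, a policy $X$ shows item $i$ to user $u$ at position $k$ with probability $X_{u,i,k}$. The smoothed impact of the item is

$$y_i(X):=\eta+\sum_u\sum_k e(k)\,r(u,i)\,X_{u,i,k},\qquad \eta\ge0. \tag{2.1}$$

If $\eta=0$, we assume that every item has a positive score. Let $y^A$ be the unique impact vector maximizing $\sum_{i\in A}\log y_i$. The optimal dual vector is $\lambda^A_i:=1/y^A_i$. A policy is **$\varepsilon$-accurate** if

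$$\big|\log\big(y_i(X)/y_i^A\big)\big|\le\varepsilon\qquad\forall i\in A. \tag{2.2}$$

The catalog starts empty and undergoes $T$ updates, each inserting or deleting one item. Rescoring an item counts as two updates. The catalog size never exceeds a known bound $N\ge\max\{K,2\}$, and $0<\varepsilon\le1/2$. Running times count real arithmetic operations, powers, logarithms, and uniform random draws at unit cost.

We may assume $\eta=0$ in the proofs. To reduce to this case, give each item a virtual user whose only positive score is $\eta/e(1)$, for that item. Both the optimum and our serving rule place the item first for this user. Each item then has at most $m+1$ users.

### 2.2 Single-Vector Representation for Serving

The server stores a vector $\lambda\ge0$ and an exponent $\beta\ge2$. A **layer** $\ell=(u,k)$, with $k\le K$, represents the first $k$ positions of user $u$. Its weight is $d_\ell:=e(k)-e(k+1)$.

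Item $i$ bids $b_{\ell i}:=\lambda_i r(u,i)$. Writing $b_{(1)}\ge b_{(2)}\ge\cdots$ for the sorted bids, define

$$\pi_\ell:=\min_{0\le c<k}\Big(\frac{1}{k-c}\sum_{j>c}b_{(j)}^\beta\Big)^{1/\beta},\qquad z_{\ell i}:=\min\{1,(b_{\ell i}/\pi_\ell)^\beta\}. \tag{2.3}$$

A zero bid has $z_{\ell i}=0$. If $\pi_\ell=0$, every positive bid has $z_{\ell i}=1$.

For any $\pi>0$, the sum $\sum_i\min\{1,(b_i/\pi)^\beta\}$ equals $\min_{c\ge0}\{c+\sum_{j>c}(b_{(j)}/\pi)^\beta\}$. Thus, when at least $k$ bids are positive, $\pi_\ell$ is the largest price at which the shares sum to $k$. Otherwise $\pi_\ell=0$.

**Proposition 2.1 (Serving).** *Given a positive vector $\lambda$ and one user's scores, a ranking can be sampled in $\mathcal O(|A|+K^2)$ time such that each positively scored item $i$ lies in the first $k$ positions with probability $z_{(u,k),i}$. The resulting policy $X^\lambda$ satisfies*

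$$y_i(X^\lambda)=\sum_{\ell=(u,k)}d_\ell\, r(u,i)\,z_{\ell i}. \tag{2.4}$$

For $K=1$, this rule is the exponentiated proportional allocation of Cohen and Panigrahi [6]. The sampler is Tillé's elimination procedure [18]. Appendix A.1 gives the proof.

## 3 Stability of Optimal Dual Vectors

We first ask how much the optimal dual vector can move. This question makes sense well beyond position-based exposure. Proofs are in Appendix B.

### 3.1 Quadratic Variation

Let $\mathcal K$ be a compact convex set of nonnegative vectors, indexed by all items that ever appear, and assume that it contains a positive vector. Define $y^A$ and $\lambda^A$ by maximizing $\sum_{i\in A}\log y_i$ over $\mathcal K$. This covers Section 2, as well as any click model in which an item can be removed from a list without hurting the others.

**Proposition 3.1 (Quadratic variation).** *For any catalogs $A$ and $B$,*

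$$\sum_{i\in A\cap B}\log^2\big(\lambda_i^A/\lambda_i^B\big)\le|A\triangle B|. \tag{3.1}$$

The proof adds the two first-order optimality conditions. Cole et al. [7] use the same condition to bound the effect of removing one agent.

### 3.2 Tight Bound on Rewrites

A stored vector **$\varepsilon$-tracks** the optimum if, after every update, each entry is within a factor $\exp(\pm\varepsilon)$ of the corresponding entry of $\lambda^A$. The **threshold rule** resets an entry to its optimal value whenever this condition fails.

**Theorem 3.2 (Tracking the Nash optimum).**

*(a) For every $\mathcal K$ and every update sequence, the threshold rule makes $\mathcal O(T\varepsilon^{-2}\log^2N)$ writes.*

*(b) For large $N$, $\varepsilon\ge N^{-1/4}$, and $T\ge4N$, there are a polytope $\mathcal K$ and an update sequence on which $\varepsilon$-tracking requires $\Omega(T\varepsilon^{-2}\log^2N)$ writes. This holds even if the sequence is known in advance.*

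The upper bound uses the dyadic argument of Rademacher and Menshov for orthogonal series [13, 14]. The lower bound realizes the logarithmic spikes of Menshov's example as a sequence of Nash optima.

Part (a) also applies to proportional fairness under packing constraints [12]. If $\lambda$ tracks the optimum, the rates $\exp(-\varepsilon)/\lambda_i$ are feasible and within a factor $\exp(2\varepsilon)$ of the fair rates. Hence $\mathcal O(\varepsilon^{-2}\log^2N)$ amortized rate changes per arrival or departure suffice in any network.

### 3.3 Position-Based Exposure

In the ranking model, items are substitutes, and a stronger estimate holds.

**Proposition 3.3 (Total variation).** *In the model of Section 2, if $B$ is obtained from $A$ by one insertion, then $\lambda^B_i\ge\lambda^A_i$ for all $i\in A$, and $\sum_{i\in A}\log(\lambda_i^B/\lambda_i^A)\le1$. The threshold rule therefore makes at most $T(1+1/\varepsilon)$ writes.*

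Tracking alone does not solve the deployment problem. Sorting by an approximate dual vector can starve one of two identical items, and the threshold rule needs the new optimum as input. The next section removes both obstacles.

## 4 Deployment via Local Updates

**Theorem 4.1 (Local updates).** *In the model of Section 2, given $N,T,\varepsilon$ and $\delta\in(0,1)$, Algorithm 1 changes $\mathcal O(\varepsilon^{-5}\log^5(N/\varepsilon))$ entries of $\lambda$ in each update. With probability at least $1-\delta$, even for adaptively chosen updates, the following hold for every update.*

1. *After the update, $X^\lambda$ is $\varepsilon$-accurate, and $|\log(\lambda_i/\lambda_i^A)|\le\varepsilon$ for all $i\in A$.*
2. *The update takes $\mathcal O\big(mK\varepsilon^{-5}\log^7\frac{mNT}{\varepsilon\delta}\big)$ time.*

For $K=1$, this maintains all utilities and prices of an equal-budget linear Fisher market under buyer arrivals and departures. Only $\lambda$ and $\beta$ are deployed. The relevance matrix stays with the machine that performs the updates. Proofs are in Appendix C.

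### 4.1 Charges and Their Structure

Set

$$\kappa:=\varepsilon/10,\qquad \beta:=\big\lceil2\kappa^{-2}\log N\,\log(8N^2/\kappa)\big\rceil. \tag{4.1}$$

At the optimum, $\lambda_iy_i=1$ for every item. We work with a slightly different quantity, the **charge**

$$\phi_i(\lambda):=\sum_\ell d_\ell\, g_{\ell i},\qquad g_{\ell i}:=z_{\ell i}\max\{b_{\ell i},\pi_\ell\}=b_{\ell i}\,z_{\ell i}^{1-1/\beta}. \tag{4.2}$$

An item with $\lambda_i=0$ has no effect on the others. Charges have two useful properties.

**Lemma 4.2 (Accuracy certificate).** *If $|\phi_i(\lambda)-1|\le\kappa$ for all $i\in A$, then $X^\lambda$ is $\varepsilon$-accurate, and $|\log(\lambda_i/\lambda^A_i)|\le\varepsilon$ for all $i\in A$.*

**Lemma 4.3 (Dissipation).** *Increase $\lambda_i$ over $[0,\infty)$ with the other entries fixed. All charges vary continuously, and $1\le d\log\phi_i/d\log\lambda_i\le\beta$ except at finitely many points. The other charges are nonincreasing. When $\phi_i$ rises by $s$, they fall by at most $(1-1/\beta)s$ in total.*

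Lemma 4.2 is an analogue, for general scores and positions, of the local fairness criterion for graph orientations in [5]. Lemma 4.3 plays the role of mass decay in local PageRank computation [2]. Correcting one item passes its error to others, but a fraction $1/\beta$ of the error disappears.

These lemmas already give a simple deterministic method. Insert an item at charge one, and delete an item by setting its entry to zero. Then, while some charge is more than $\kappa$ from one, reset that charge to one. An update raises $\sum_i|\phi_i-1|$ by at most $2$, and each reset lowers it by at least $\kappa/\beta$. The method therefore stays $\varepsilon$-accurate with $\mathcal O(\varepsilon^{-3}\log^2(N/\varepsilon))$ amortized rewrites.

### 4.2 Greedy Repair with Sampled Audits

Two problems remain. A single update may trigger a long cascade of resets, and recomputing all charges is too slow.

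To control cascades, we change the target charge of the arriving or departing item gradually and always repair the largest error. This follows greedy deamortization in the style of Dietz and Sleator [8]. To avoid recomputation, we keep estimates $\tilde\phi_j$ and refresh only a random sample of the items affected by each move. Set

$$\gamma:=\frac{\kappa}{\log(16N)},\qquad \theta:=\frac1{\lceil24\beta/\gamma\rceil},\qquad R:=\frac{24\beta}{\theta},\qquad Q:=\Big\lceil\log\frac{NTR}{\delta}\Big\rceil. \tag{4.3}$$

Each item has a target $w_j$, which equals one between updates.

**Algorithm 1** Inserting or deleting item $i$

For an insertion, add $i$ with $\lambda_i=w_i=\tilde\phi_i=0$ and run $1/\theta$ rounds. For a deletion, run at most $2/\theta$ rounds. Then publish the changed entries.

*Round.*

1. Raise $w_i$ by $\theta$ for an insertion, or lower it by $\theta$ for a deletion.
2. Repeat $12\beta$ times:
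   - Select $j$ maximizing $|\tilde\phi_j-w_j|$. If this value is below $\gamma$, skip this repetition.
   - If $j$ is the departing item, $\tilde\phi_j>w_j$, and $\phi_j\le\theta$, then set $\lambda_j=0$, audit, remove $j$, and end the update.
   - Otherwise, change $\lambda_j$ so that $\phi_j$ moves by an amount in $[\theta/2,\theta]$, downward if $\tilde\phi_j>w_j$ and upward if not. Then audit.

*Audit.* If other charges changed, draw $Q$ items other than $j$ independently, with probabilities proportional to the absolute changes in their charges. Set the estimates of $j$ and the drawn items to their true charges.

We call each change of an entry a **move**. An update makes at most $R=\mathcal O(\varepsilon^{-5}\log^5(N/\varepsilon))$ moves. The target of a departing item is allowed to become negative, which forces its removal.

**Lemma 4.4 (Bounded errors).** *As long as every estimate is within $\theta$ of its charge after each audit, the algorithm is well defined and every round ends with $|\phi_j-w_j|\le\kappa$ for all $j$. Every deletion removes its item.*

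**Lemma 4.5 (Reliable audits).** *With probability at least $1-\delta$, every estimate is within $\theta$ of its charge after each audit.*

## 5 Lower Bounds

We now allow any representation. The served distribution may be an arbitrary function of the stored state and the requesting user's scores. An update sends a message, and the new state is a function of this message and the old state.

**Proposition 5.1 (Limits of local updates).** *Let $K=1$, $\eta=0$, and $N^{-1/2}\le\varepsilon\le1/6$. Consider any scheme that is $\varepsilon$-accurate after each insertion with probability at least $2/3$.*

*(a) Some insertion requires a message of $\Omega(\varepsilon^{-1}\log N)$ bits.*

*(b) Some insertion requires reading $\Omega(m)$ scores.*

*(c) If accuracy is measured against the maximizer of $\sum_i y_i^p/p$, for any fixed $p<1$ with $p\ne0$, some insertion requires a message of $\Omega(N)$ bits.*

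Part (c) shows that locality depends on the choice of objective. Under NSW, every item has the same total influence, since $\lambda_iy_i=1$. Under the other power objectives, one suitably scaled item can outbid the rest of the catalog. Appendix D gives the proof.

## 6 Conclusion

Although Nash social welfare couples all items, a catalog change can be absorbed locally. Under position-based exposure, polylogarithmically many rewrites keep every item near its optimal impact, and they can be found in time nearly linear in the number of users. Over general convex feasible sets, the optimal dual vector remains stable, with a tight squared-logarithmic tracking cost.

**Limitations.** The user set is fixed, and rescoring the entire catalog takes $\Theta(|A|)$ updates. Guarantees concern expected smoothed impacts. The exponents and constants in Theorem 4.1 are large, so the result is asymptotic, and we report no experiments. A polynomial gap in $\log N$ and $1/\varepsilon$ remains between Theorem 4.1 and Proposition 5.1(a). Theorem 3.2 concerns dual vectors and does not provide a serving rule for general click models.

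## A Serving and Comparison of Allocations

Let $C_u$ be the set of catalog items with a positive score for user $u$.

### A.1 The sampler

*Proof of Proposition 2.1.* Fix $u$. Write $z_{k,i}$ and $\pi_k$ for the shares and price of layer $(u,k)$, and set $z_{0,i}=0$. Prices are nonincreasing in $k$, so shares are nondecreasing.

Let $K'=\min\{K,|C_u|\}$. Systematic sampling [3] draws a set of size $K'$ with inclusion probabilities $z_{K',i}$. It lays intervals of these lengths end to end and selects those hit by a uniformly shifted integer grid.

For $k=K',\dots,1$, remove one item from the current $k$-element set and place it at position $k$. Choose item $i$ with probability $1-z_{k-1,i}/z_{k,i}$.

We check that these probabilities sum to one. By induction, the current set has inclusion probabilities $z_{k,i}$, so it contains every item with $z_{k,i}=1$. The remaining candidates have a common ratio $z_{k-1,i}/z_{k,i}$, and the number of them in the set equals the sum of their shares. The probabilities therefore sum to $\sum_i(z_{k,i}-z_{k-1,i})=1$. After the removal, item $i$ is present with probability $z_{k-1,i}$, which continues the induction.

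Fill unused positions arbitrarily. Summation by parts gives (2.4). Finding the top $K$ bids and drawing the first set take $\mathcal O(|A|+K\log K)$ time. The prices and eliminations take $\mathcal O(K^2)$ time. □

### A.2 A comparison inequality

From now on, we consider only layers with $d_\ell>0$. Take any $\lambda\ge0$ and any shares $z_{\ell i}\in[0,1]$ with $\sum_{i\in C_u}z_{\ell i}=\min\{k,|C_u|\}$ in each layer. Define their impacts by (2.4). Call $(\lambda,z)$ **$(\tau,\zeta)$-sorted** if, in every layer and for all $i,j\in C_u$,

$$z_{\ell i}>\zeta\ \text{ and }\ z_{\ell j}<1\quad\Longrightarrow\quad b_{\ell i}\ge\exp(-\tau)\,b_{\ell j}.$$

An optimal policy, together with $\lambda^A$, is $(0,0)$-sorted. Indeed, it maximizes $\sum_i\lambda_i^Ay_i$. Sorting maximizes every layer's total bid simultaneously, so the optimal policy also maximizes each layer's total bid.

**Lemma A.1 (Comparison).** *Let $(\lambda,z)$ and $(\lambda',z')$ be $(\tau,\zeta)$-sorted, with impacts $y,y'$ and $\lambda'>0$. Put $\rho_i=\lambda_i/\lambda_i'$ and $B'=\sum_\ell d_\ell\max_i b'_{\ell i}$. For every $a>1$,*

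$$\sum_i\rho_i^{a-1}\lambda_iy_i\ \ge\ \exp(-2a\tau)\Big(\sum_i\rho_i^a\lambda_i'y_i'-2N\zeta B'\max_i\rho_i^a\Big). \tag{A.1}$$

*Proof.* Fix a layer and put $c_i=\rho_i^ab_i'=b_i^a(b_i')^{1-a}$ for $i\in C_u$. Transform $z'$ into $z$ by moving mass from items $j$ with $z'_j>z_j$ to items $i$ with $z_i>z_i'$.

Discard the mass that leaves an item with $z_j'\le\zeta$ or enters an item with $z_i\le\zeta$. Its total is at most $2N\zeta$, and each unit has value at most $\max_j c_j\le\max_j\rho_j^a\max_jb_j'$.

Every remaining transfer has $z_i>\zeta$, $z_j<1$, $z_j'>\zeta$, and $z_i'<1$. Hence $b_i\ge\exp(-\tau)b_j$ and $b_j'\ge\exp(-\tau)b_i'$, which give $c_i\ge\exp(-2a\tau)c_j$. Therefore

$$\sum_ic_iz_i\ge\exp(-2a\tau)\Big(\sum_ic_iz_i'-2N\zeta\max_ic_i\Big).$$

Multiply by $d_\ell$ and sum over layers. □

## B Proofs for Stability

### B.1 Quadratic variation and the upper bound

*Proof of Proposition 3.1.* The optimum is characterized by

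$$\sum_{i\in A}y_i/y_i^A\le|A|\qquad\forall y\in\mathcal K. \tag{B.1}$$

For $i\in A\cap B$, let $\rho_i=y_i^B/y_i^A$. Apply (B.1) in both directions and drop the nonnegative terms outside $A\cap B$. This gives $\sum\rho_i\le|A|$ and $\sum1/\rho_i\le|B|$. Thus $\sum(\rho_i+1/\rho_i-2)\le|A\triangle B|$. Finally, $\log^2\rho\le\rho+1/\rho-2$. □

*Proof of Theorem 3.2(a).* At most $T$ writes initialize inserted items. Every other write ends a time interval during which the item was continuously present and the logarithm of its optimal dual entry changed by more than $\varepsilon$. The intervals of one item have disjoint interiors.

Let $H=\lceil\log_2N\rceil$. Each positive multiple of $2^H$ is interior to at most $N$ intervals, so at most $T$ intervals have such an interior point.

Every other interval is a union of at most $2(H+1)$ dyadic intervals $J$ of length at most $2^H$, with disjoint interiors. Let $D_{i,J}$ be the change in the logarithm of item $i$'s optimal dual entry across $J$. By Cauchy–Schwarz, these pieces satisfy

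$$\sum_JD_{i,J}^2>\frac{\varepsilon^2}{2(H+1)}.$$

Each pair $(i,J)$ is used at most once. Proposition 3.1 gives $\sum_iD_{i,J}^2\le|J|$, and the dyadic subintervals of $[0,T]$ under consideration have total length at most $(H+1)T$. The number of writes is therefore at most $2T+2(H+1)^2T/\varepsilon^2$. □

### B.2 Tightness

*Proof of Theorem 3.2(b).* Let $q=\lfloor N^{1/4}\rfloor$ and $s=3\varepsilon/\log(1+q/2)$. For $j\in\{1,\dots,q\}$ and $t\in\{0,\dots,q\}$, put

$$v_j(t)=s\log(1+|t-j|).$$

Each $v_j$ has minimum zero and maximum in $[3\varepsilon,6\varepsilon]$.

Fix $t,t'$ and let $h=|t-t'|$. Each value of $\min\{|t-j|,|t'-j|\}$ occurs for at most four indices $j$. Hence

$$\sum_j(v_j(t)-v_j(t'))^2\le4s^2\sum_{k\ge1}\log^2(1+h/k)\le4s^2h\int_0^\infty\log^2(1+1/x)\,dx=\frac{4\pi^2}{3}s^2h.$$

Since $2\cosh x-2\le2.1x^2$ for $|x|\le3$,

$$\sum_j\big(2\cosh(v_j(t)-v_j(t'))-2\big)\le28s^2|t-t'|. \tag{B.2}$$

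Let $c=\lfloor1/(28s^2)\rfloor=\Theta(\varepsilon^{-2}\log^2N)$. Define $\mathcal K$ as the convex hull of outcomes $o^0,\dots,o^q$ on the following items.

- For each $j$, there are $c$ pairs of *followers*. In outcome $o^t$, the two members of a pair receive $\exp(v_j(t))$ and $\exp(-v_j(t))$.
- For each $j$, there are two *switches*. In outcome $o^t$, they receive $\mathbf 1[t\ge j]$ and $\mathbf 1[t<j]$.

In phase $t$, the catalog $A$ consists of all followers and the $q$ switches that receive one in $o^t$. Its size is $(2c+1)q\le N$ for large $N$. By (B.2), for every $t'$,

$$\sum_{i\in A}\frac{o_i^{t'}}{o_i^t}-|A|\le28cs^2|t-t'|-|t-t'|\le0.$$

Thus $o^t$ is optimal in phase $t$ by (B.1).

Consecutive phases differ by one deletion and one insertion. After building phase zero, sweep back and forth between phases $0$ and $q$. A sweep takes $2q$ updates. During it, the optimal dual entry of each of the $2cq$ followers varies by a factor of at least $\exp(3\varepsilon)$, so its stored entry must change. Complete sweeps cover at least $T-N-2q\ge T/2$ updates. This forces at least $cT/2$ writes. □

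### B.3 Position-based exposure

*Proof of Proposition 3.3.* Extend $\lambda^A$ to $B$ by a zero entry. Extend the optimal shares for $A$ by giving the new item a share of one in each layer that has room and in which its score is positive. This pair is $(0,0)$-sorted.

Compare it with the optimum for $B$ using Lemma A.1. With $\rho_i=\lambda_i^A/\lambda_i^B$, Hölder's inequality gives

$$\sum_{i\in A}\rho_i^a\le\sum_{i\in A}\rho_i^{a-1}\le N^{1/a}\Big(\sum_{i\in A}\rho_i^a\Big)^{1-1/a}.$$

Hence $\max_i\rho_i\le N^{1/a}$. Letting $a\to\infty$ proves monotonicity. By (B.1),

$$\sum_{i\in A}\log(y_i^A/y_i^B)\le\sum_{i\in A}(y_i^A/y_i^B-1)\le|B|-|A|=1.$$

The logarithms of the optimal dual entries thus have total variation at most $T$. Each write other than an initialization accounts for more than $\varepsilon$ of this variation. □

## C Proofs for Local Updates

### C.1 The accuracy certificate

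*Proof of Lemma 4.2.* Put $\zeta=\kappa/(8N^2)$ and $\tau=\log(1/\zeta)/\beta$. Then $\tau\le\kappa^2/(2\log N)\le\kappa$. The shares (2.3) are $(\tau,\zeta)$-sorted, because $z_{\ell i}>\zeta$ implies $b_{\ell i}\ge\exp(-\tau)\pi_\ell$, while $z_{\ell j}<1$ implies $b_{\ell j}<\pi_\ell$ for $j\in C_u$.

In each layer, $\sum_ig_{\ell i}$ is at least both the price and the largest bid. Since $\sum_i\phi_i\le2N$,

$$\sum_\ell d_\ell\pi_\ell\le2N,\qquad \sum_\ell d_\ell\max_ib_{\ell i}\le2N.$$

The second bound also holds for the optimum, since $\sum_i\lambda_i^Ay_i^A\le N$.

Write $y=y(X^\lambda)$. We always have $g_{\ell i}\ge b_{\ell i}z_{\ell i}$. If $z_{\ell i}>\zeta$, then $g_{\ell i}\le\exp(\tau)b_{\ell i}z_{\ell i}$, and otherwise $g_{\ell i}\le\zeta\pi_\ell$. Using $\kappa\le1/20$, we obtain

$$\exp(-3\kappa)\le\exp(-\tau)(1-\kappa-2N\zeta)\le\lambda_iy_i\le\exp(\kappa). \tag{C.1}$$

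The optimum satisfies the outer bounds too.

Apply Lemma A.1 to these two pairs, in either order, with $a=(\log N)/\kappa$. Here $2a\tau\le\kappa$ and $2N\zeta B'\le\kappa/2$. Therefore

$$\exp(\kappa)\sum_i\rho_i^{a-1}\ge\exp(-\kappa)\big(\exp(-3\kappa)-\kappa/2\big)\sum_i\rho_i^a\ge\exp(-5\kappa)\sum_i\rho_i^a.$$

Hölder's inequality gives $\max_i\rho_i\le\exp(6\kappa)N^{1/a}=\exp(7\kappa)$. The two orders together give $|\log(\lambda_i/\lambda_i^A)|\le7\kappa$. With (C.1), this yields $|\log(y_i/y_i^A)|\le10\kappa=\varepsilon$. □

### C.2 Dissipation

*Proof of Lemma 4.3.* Fix a layer in which $i$ has a positive score. The price (2.3) is continuous, nondecreasing, and homogeneous in the bids. Also $g_j=\min\{b_j,b_j^\beta\pi^{1-\beta}\}$, with $g_j=b_j$ at $\pi=0$. This expression is continuous and nonincreasing in $\pi$, which proves continuity and the monotonicity of the other charges.

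Let a dot denote differentiation in $\log\lambda_i$. We claim that

$$g_i\le\dot g_i\le\beta g_i,\qquad \sum_j\dot g_j=g_i. \tag{C.2}$$

If at most $k$ bids are positive, then $g_j=b_j$ for all $j$, and the claim is immediate.

Otherwise let $C=\{j:b_j\ge\pi\}$, so $|C|<k$. Both $\pi$ and $b_i/\pi$ are nondecreasing in $\lambda_i$, so $C$ changes only finitely often. While $C$ is fixed,

$$(k-|C|)\pi^\beta=\sum_{j\notin C}b_j^\beta,\qquad \sum_jg_j=\sum_{j\in C}b_j+(k-|C|)\pi. \tag{C.3}$$

If $i\in C$, the price is constant and $g_i=b_i$, which gives (C.2). If $i\notin C$, then $\dot\pi/\pi=z_i/(k-|C|)\in[0,1]$. Hence $\dot g_i/g_i=\beta-(\beta-1)\dot\pi/\pi\in[1,\beta]$, and $\sum_j\dot g_j=\pi z_i=g_i$.

Summing (C.2) over layers gives $\phi_i\le\dot\phi_i\le\beta\phi_i$ and

$$-\sum_{j\ne i}\dot\phi_j=\dot\phi_i-\phi_i\le(1-1/\beta)\dot\phi_i.$$

Integration completes the proof. □

### C.3 The invariant

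*Proof of Lemma 4.4.* If an item with $w_j\ge0$ is selected for a downward move, then $\phi_j\ge\gamma-\theta>\theta$. The departing item is removed if it is selected for such a move with $\phi_j\le\theta$. Every other requested move therefore exists by Lemma 4.3.

Let $\Delta_j=\phi_j-w_j$ and $\sigma=\theta/\gamma\le1/(24\beta)$. Define

$$M=\max_j\exp(|\Delta_j|/\gamma),\qquad \Psi=\sum_j\big(\exp(|\Delta_j|/\gamma)-3\big)_+.$$

We show by induction that $\Psi\le13N$ at the end of each round. Initially $\Psi=0$, and adding an item with $\Delta_i=0$ leaves it unchanged.

A round consists of one target change and at most $12\beta$ moves. Each of these changes every $\Delta_j$ by at most $\theta$. Moreover, $(12\beta+2)\sigma<\log2$. Let $M_0$ be the value of $M$ at the start of the round. If $M_0<8$, then $M\le16$ throughout the round, and $\Psi\le13N$ at its end.

Now suppose $M_0\ge8$. The target change raises $\Psi$ by at most $\sigma\exp(\sigma)M_0$. Before each repetition,

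$$M\ge\exp(\sigma)M_0/2\ge4. \tag{C.4}$$

The largest estimated error is then at least $\gamma\log4-\theta\ge\gamma$, so no repetition is skipped. The selected item has $|\Delta_j|\ge\gamma\log M-2\theta$, and its estimated error has the correct sign.

Consider an ordinary move of size $s\in[\theta/2,\theta]$. During the move, $\exp(|\Delta_j|/\gamma)\ge M\exp(-3\sigma)>3$. The selected item's term in $\Psi$ thus falls by at least $(s/\gamma)M\exp(-3\sigma)$. By Lemma 4.3, the other terms rise by at most $(s/\gamma)(1-1/\beta)M\exp(\sigma)$ in total. Since

$$\exp(-3\sigma)-(1-1/\beta)\exp(\sigma)\ge\frac1\beta-5\sigma\ge\frac1{3\beta},$$

the net decrease is at least $\sigma M/(6\beta)$. By (C.4), $12\beta$ such moves cancel the increase caused by the target change.

If the round instead ends with a removal, the removed term is at least $M\exp(-2\sigma)-3\ge M/5$. The removal raises the other terms by at most $\sigma\exp(\sigma)M$. The target change contributed at most $2\sigma M$, by (C.4). These increases total less than $M/5$, and earlier moves in the round only lowered $\Psi$.

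Thus $\Psi$ does not increase over a round with $M_0\ge8$, which completes the induction. At the end of every round, $M\le13N+3\le16N$, so $|\Delta_j|\le\gamma\log(16N)=\kappa$.

If a departing item survived $2/\theta$ rounds, its target would be $-1$ and its error at least one. This contradicts the bound just proved. □

### C.4 Audits

*Proof of Lemma 4.5.* Stop the process at the first failure. Fix a move index $t_0$ and an item $j$ present at that time. Follow $j$ until it is next moved or drawn in an audit.

Let $c_t$ be the absolute change in its charge at move $t\ge t_0$. The changes of all unmoved items total at most $\theta$ by Lemma 4.3. Conditional on the history and on the move, the audit therefore misses $j$ with probability at most $(1-c_t/\theta)^Q\le\exp(-Qc_t/\theta)$. It follows that

$$Z_t=\mathbf 1[j\text{ is not refreshed in moves }t_0,\dots,t]\ \exp\Big(\frac Q\theta\sum_{t'=t_0}^tc_{t'}\Big)$$

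is a nonnegative supermartingale with initial value one. This remains true when updates are chosen adaptively. By the maximal inequality, $Z_t$ reaches $\exp(Q)$ with probability at most $\exp(-Q)$.

An estimate can be wrong by more than $\theta$ only if one of these processes reaches $\exp(Q)$. There are at most $TR$ starting moves and $N$ items per move. The failure probability is at most $NTR\exp(-Q)\le\delta$. □

### C.5 Implementation and proof of the main theorem

*Proof of Theorem 4.1.* Each update makes at most $R$ moves, which gives the bound on changed entries. On the event of Lemma 4.5, Lemma 4.4 applies. All targets equal one after an update, so Lemma 4.2 gives the first claim. It remains to bound the time of a move. Put $L=\log(mNT/(\varepsilon\delta))$.

*Prices.* For each user, keep the positive bids in a balanced search tree with subtree sums of their $\beta$th powers. Write $S_c=\sum_{j>c}b_{(j)}^\beta$. For $c\le k-2$, the inequality $S_{c+1}/(k-c-1)\ge S_c/(k-c)$ is equivalent to $S_c\ge(k-c)b_{(c+1)}^\beta$. Once the latter holds, it holds for all larger $c$. Binary search therefore finds the minimizer in (2.3).

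After one entry changes, all affected prices and layer totals (C.3) can be recomputed in $\mathcal O(mK\log N)$ time. With prices stored, any single charge takes $\mathcal O(mK)$ time. A priority queue holds the estimated errors.

*Moves.* An ordinary move on $j$ aims at the charge $t=\phi_j\pm3\theta/4\in(0,3)$, with tolerance $\theta/4$. Let $\pi_\ell^-$ be the price with $j$ absent. Formula (2.3) is equivalently a minimum over excluded sets of fewer than $k$ items. Using the set that is optimal without $j$ gives

$$(\pi_\ell^-)^\beta\le\pi_\ell^\beta\le(\pi_\ell^-)^\beta+b_{\ell j}^\beta.$$

Hence $g_{\ell j}$ lies between one half of and the full value of $\min\{b_{\ell j},b_{\ell j}^\beta(\pi_\ell^-)^{1-\beta}\}$, read as $b_{\ell j}$ when $\pi_\ell^-=0$.

For each layer of $j$, solve in closed form for the value of $\lambda_j$ at which $d_\ell$ times this expression equals $t$. At the smallest such value $\lambda^\circ$, the true charge lies in $[t/2,(m+1)Kt]$. By Lemma 4.3, the entry with charge exactly $t$ lies in $[\lambda^\circ/((m+1)K),\,2\lambda^\circ]$. Bisection in $\log\lambda_j$ to precision $\theta/(24\beta)$ meets the tolerance in $\mathcal O(L)$ evaluations.

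*Audits.* All unmoved items change in the same direction in every layer. We can therefore draw a layer in proportion to its total weighted change, and then draw an item within it. The layer totals and the moved item's own terms give the first distribution in $\mathcal O(mK)$ time.

Within the chosen layer, treat the $K$ highest unmoved bids individually. The price is always at least the $k$th highest bid, so every remaining bid is at most both the old and the new price. Its change is then proportional to $b^\beta$, and the tree samples it in $\mathcal O(\log N)$ time. Drawing and refreshing $Q=\mathcal O(L)$ items takes $\mathcal O(L(mK+\log N))$ time.

A move thus takes $\mathcal O(mKL^2)$ time, and an update takes $\mathcal O(RmKL^2)=\mathcal O(mK\varepsilon^{-5}L^7)$ time. □

## D Proofs for the Lower Bounds

*Proof of Proposition 5.1.* Normalize $e(1)=1$. For (a) and (c), take $G=\lfloor(N-1)/2\rfloor$ disjoint groups. Group $g$ has items $a_g,b_g$ and users $u_g,v_g$. User $u_g$ has score one for both items, and user $v_g$ has score one for $a_g$. All other scores are zero. In isolation, the optimum gives $v_g$ to $a_g$ and $u_g$ to $b_g$.

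Insert an item with score $\rho$ for the users $v_g$ with $g\in S$, and score zero elsewhere. The scores of $u_g$ do not depend on $S$, and $u_g$ is the only user who values $b_g$. The impact of $b_g$ is therefore a function of the stored state alone. For $g\notin S$, its optimal value remains one.

(a) Let $\rho=1$ and $|S|=k=\lfloor1/(6\varepsilon)\rfloor$. In each group of $S$, give $b_g$ a share $2k/(2k+1)$ of $u_g$, give the new item a share $2/(2k+1)$ of $v_g$, and give the rest to $a_g$. All these items have impact $2k/(2k+1)$. Their dual entries are equal, so every user is allocated to highest bidders and the allocation is optimal.

Since $\log(1+1/(2k))>1/(3k)\ge2\varepsilon$, an accurate state determines $S$. For a fixed old state, each message can thus succeed for at most one $S$. Drawing $S$ uniformly shows that success probability $2/3$ requires at least $\frac23\binom Gk$ possible messages. Some message has $\Omega(k\log(G/k))=\Omega(\varepsilon^{-1}\log N)$ bits.

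(b) Start with one item that has score one for all $m\ge5$ users. The new item either has score one for all users, or differs by having score $m$ for one unknown user. The incumbent's optimal impact is $m/2$ in the first case and $m-1$ in the second.

A state that is accurate in the first case serves the incumbent with probability at most $\exp(\varepsilon)/2$ on the score vector $(1,1)$. In the second case, this state gives it at most $\exp(\varepsilon)(m-1)/2+1<\exp(-\varepsilon)(m-1)$. The scheme must therefore distinguish the two cases with constant probability, which takes $\Omega(m)$ reads.

(c) Let $S$ be any nonempty set, and choose $\rho$ with $\rho^p\ge(2G)^{1-p}$. In each group of $S$, give $v_g$ to the new item and split $u_g$ equally between $a_g$ and $b_g$. The dual entries are now $y_i^{p-1}$. The new item bids $\rho^p|S|^{p-1}\ge2^{1-p}$ on $v_g$, while $a_g$ bids $2^{1-p}$. The bids on $u_g$ are equal, so this allocation is optimal.

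The optimal impact of $b_g$ is $1/2$ for $g\in S$ and one otherwise. Since $2\varepsilon<\log2$, an accurate state again determines $S$. Counting the $2^G-1$ choices as in (a) gives $\Omega(N)$ bits. □
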